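# Short proofs of universality and Gaussianity for symplectic quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** García-Martín, Braccia and Cerezo showed that a set of one- and two-qubit Pauli rotations on a line is universal for the compact symplectic group $\mathbb{SP}(d/2)$. Their proof builds the orthogonal algebra through a case analysis of Pauli strings, and then enlarges it through a second one. In this work, we give a short proof that needs neither step, nor any classification theorem. The operators that can be coupled to the first qubit are closed under anticommutators, and this lets us write down the whole algebra directly. The argument uses only $2n$ of the generators on $n$ qubits, the minimum possible. We then turn to the same authors' three theorems on convergence to Gaussian processes. We derive all three from one integration by parts, without Weingarten calculus, under a weaker hypothesis and with an explicit error bound.

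## I. Introduction

Two basic questions about a family of quantum gates are which unitaries it can produce, and how a typical such unitary behaves. Both were answered for symplectic circuits in Ref. [1]. The main structural result there, Theorem 1, is a nearest-neighbor gate set that reaches all of $\mathbb{SP}(d/2)$. Theorems 2–4 of that work show that Pauli expectation values at the output of Haar random symplectic circuits converge to Gaussian processes (GPs), as they do for unitary and orthogonal circuits [2].

The existing routes to universality keep track of individual Pauli strings. The proof in Ref. [1] first generates $\mathfrak{so}(d/2)$ on the last $n-1$ qubits (see also Ref. [3]). It does so by an induction whose cases depend on the symmetry and the last letters of each string. A second case analysis then attaches the first qubit. Alternatively, one can appeal to the later classifications of Pauli Lie algebras. These are far more general, but they rest on graph reductions [4], finite geometries [5], or transvection groups [6]. The GP theorems, in turn, are proved in Ref. [1] by expanding every moment over the Brauer algebra and comparing the leading terms with Wick's formula.

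In this work, we give elementary proofs of these four theorems. For universality we use the fact that, when one qubit is fully controlled, commutators on the whole system produce *anticommutators* on the remaining qubits. This mechanism is not ours. It underlies a construction of Tits [7] and appears in quantum control in Ref. [8]. The closest earlier work is that of Kato, Owari and Maruyama [9], who combine it with the classification of Jordan algebras to describe indirectly controlled systems. Our observation is that for the gates of Ref. [1] it settles the problem by itself: two explicit products give the basis projectors and the all-ones matrix, and these give everything else.

For the GP theorems we follow Meckes's approach to Laplace eigenfunctions through Stein's method [10] (see also Refs. [11, 12]), in the characteristic-function form due to Tikhomirov [13]. What makes the argument short here is that a single identity yields both the Gaussian equation and the bound on its error. None of the cited results is assumed in our proofs.

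## II. Preliminaries

We consider $n\ge2$ qubits and set $d=2^n$ and $\Omega=iY\otimes\mathbb 1^{\otimes n-1}$. The group $\mathbb{SP}(d/2)$ consists of the unitaries with $U^T\Omega U=\Omega$, and it is compact and connected. For a $d\times d$ matrix $B$, define

$$B^\sharp=\Omega B^T\Omega,\qquad B_{\mathfrak g}=\tfrac12\,(B+B^\sharp). \tag{1}$$

Since $\Omega^2=-\mathbb 1$, the condition $B^T\Omega=-\Omega B$ is equivalent to $B^\sharp=B$. Hence the Lie algebra $\mathfrak{sp}(d/2)$ consists of the anti-Hermitian matrices fixed by $\sharp$.

Let us separate the first qubit from the rest. We have $(\mathbb 1\otimes B)^\sharp=-\mathbb 1\otimes B^T$, while $(\sigma\otimes B)^\sharp=\sigma\otimes B^T$ for $\sigma\in\{X,Y,Z\}$. Therefore,

$$\mathfrak{sp}(d/2)=\{\mathbb 1\otimes A+iX\otimes S_1+iY\otimes S_2+iZ\otimes S_3\}, \tag{2}$$

where $A$ ranges over the real antisymmetric matrices, and $S_1,S_2,S_3$ over the real symmetric matrices, on qubits $2,\dots,n$.

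The map $\sharp$ is a linear involution that commutes with taking adjoints. It preserves the Hilbert–Schmidt norm and the trace norm $\|\cdot\|_1$. Thus $B\mapsto B_{\mathfrak g}$ is the orthogonal projection onto the complex span of $\mathfrak{sp}(d/2)$, and it increases neither norm. Throughout, $\{S,T\}=ST+TS$.

## III. Universality from anticommutators

We are interested in the finite products

$$U=\prod_l e^{i\theta_lH_l},\qquad \theta_l\in\mathbb R, \tag{3}$$

whose generators $H_l$ belong to one of the sets

$$\mathcal G_0=\{X_1,\,Z_1Z_2\}\cup\{Y_k\}_{k=1}^n\cup\{Y_kX_{k+1}\}_{k=2}^{n-1},\qquad \mathcal G=\mathcal G_0\cup\{X_kY_{k+1}\}_{k=2}^{n-1}. \tag{4}$$

The following result is proved in Appendix A. Its assertion about $\mathcal G$ is Theorem 1 of Ref. [1].

**Theorem 1.** *Each of $i\mathcal G_0$ and $i\mathcal G$ generates the real Lie algebra $\mathfrak{sp}(d/2)$. For either set, the circuits in Eq. (3) are exactly the elements of $\mathbb{SP}(d/2)$.*

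Let us explain why the proof is short. Consider the real symmetric matrices $S$ for which $iZ\otimes S$ can be generated. They are closed under anticommutators, so any two of them that commute can simply be *multiplied*. It is then enough to reach the single-qubit operators $X_k$ and $Z_k$, and longer Pauli strings never have to be sorted into cases. The orthogonal algebra, which takes up most of the original proof, comes last and costs one commutator.

We also note that $\mathcal G_0$ has $2n$ elements, as do the canonical generating sets of Ref. [4]. No smaller set of Pauli strings can work. Indeed, fewer than $2n$ linear conditions on $\mathbb F_2^{2n}$ have a nonzero solution, so some nonidentity Pauli string would commute with the whole algebra. However, none commutes with all of $X_1$, $Y_1$, $Z_1X_k$ and $Z_1Z_k$ for $k\geq2$.

## IV. Gaussian processes from integration by parts

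Now let $U$ be Haar random in $\mathbb{SP}(d/2)$, and let $O\in i\mathfrak{sp}(d/2)$ satisfy $O^2=\mathbb 1$. This covers the observables of Ref. [1], namely the Pauli strings in $i\mathfrak{sp}(d/2)$ and their symplectic conjugates. Given states $\rho_1,\dots,\rho_m$, we define a random vector $\mathscr C$ and a matrix $\Sigma$ by

$$\mathscr C_j=\operatorname{Tr}[U\rho_jU^\dagger O],\qquad \Sigma_{jj'}=\frac{2\operatorname{Tr}_{\mathfrak g}[\rho_j\rho_{j'}]}{d}=\frac{\operatorname{Tr}[\rho_j\rho_{j'}]+\operatorname{Tr}[\Omega\rho_j\Omega\rho_{j'}^T]}{d}. \tag{5}$$

Here $\operatorname{Tr}_{\mathfrak g}[\rho\rho']=\operatorname{Tr}[\rho_{\mathfrak g}\rho'_{\mathfrak g}]$, and the last equality follows from Eq. (1).

The entries of $\Sigma$ vanish as $d$ grows, so a meaningful limit requires rescaling. Let $W_j=\mathscr C_j/\sqrt{\Sigma_{jj}}$, and let $G$ be a centered Gaussian vector with covariance $\Gamma_{jj'}=\Sigma_{jj'}/\sqrt{\Sigma_{jj}\Sigma_{j'j'}}$. For fixed $m$, we say that $\mathscr C$ *converges to a GP with covariance $\Sigma$* if

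$$\mathbb E[\psi(W)]-\mathbb E[\psi(G)]\longrightarrow0\qquad(d\to\infty) \tag{6}$$

for every bounded continuous $\psi$ and every polynomial $\psi$. This includes convergence both in distribution and of all moments. In Appendix B we prove the following.

**Theorem 2.** *For arbitrary states, $\mathscr C$ has mean zero, and every $a\in\mathbb R^m$ satisfies*

$$\left|\mathbb E\big[e^{ia\cdot\mathscr C}\big]-e^{-a^T\Sigma a/2}\right|\le\frac{6}{d^2}\Big(\sum_j|a_j|\Big)^2. \tag{7}$$

*If $m$ is fixed and $d\operatorname{Tr}_{\mathfrak g}[\rho_j^2]\to\infty$ for each $j$, then $\mathscr C$ converges to a GP with covariance $\Sigma$.*

The three GP theorems of Ref. [1] are special cases:

- Their Theorem 2 takes $\operatorname{Tr}[\rho_j\rho_{j'}]\ge1/\mathrm{poly}(n)$, with $\operatorname{Tr}[\Omega\rho_j\Omega\rho_{j'}^T]$ of smaller order. Equation (5) then gives $\Sigma_{jj'}=(1+o(1))\operatorname{Tr}[\rho_j\rho_{j'}]/d$.
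- Their Theorem 3 takes $|\operatorname{Tr}_{\mathfrak g}[\rho_j\rho_{j'}]|\ge1/\mathrm{poly}(n)$ for all $j,j'$, and its covariance is $\Sigma$.
- Their Theorem 4 takes the same bound for $j=j'$, and $\operatorname{Tr}_{\mathfrak g}[\rho_j\rho_{j'}]=0$ otherwise. Then $\Sigma$ is diagonal.

In each case $d\operatorname{Tr}_{\mathfrak g}[\rho_j^2]\ge2^n/\mathrm{poly}(n)$ for large $n$, so our hypothesis holds.

## V. Conclusions

We have reproved the universality and GP theorems of Ref. [1] by elementary means. Full control of the first qubit turns commutators into products, which removes the case analysis from the universality proof. The relation $O^2=\mathbb 1$ makes the squared gradient of an expectation value nearly constant on average, which removes the moment expansion from the GP proofs. Both statements also become stronger: the generators $X_kY_{k+1}$ can be dropped, and Gaussianity needs no condition on the overlaps between different states.

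## Appendix A: Proof of Theorem 1

We first repeat the statement.

**Theorem 1.** *Each of $i\mathcal G_0$ and $i\mathcal G$ generates the real Lie algebra $\mathfrak{sp}(d/2)$. For either set, the circuits in Eq. (3) are exactly the elements of $\mathbb{SP}(d/2)$.*

*Proof.* Equation (2) shows that $i\mathcal G\subset\mathfrak{sp}(d/2)$, so it suffices to treat $\mathcal G_0$. Let $\mathfrak h$ be the Lie algebra generated by $i\mathcal G_0$, and set

$$\mathcal J=\{S\text{ real symmetric}:\ i\sigma\otimes S\in\mathfrak h\ \text{ for }\sigma=X,Y,Z\}.$$

Commuting with $iX_1$ and $iY_1$ shows that it is enough to check one $\sigma$. In particular, the vector space $\mathcal J$ contains $\mathbb 1$ and $Z_2$. We will use three identities:

$$[iY\otimes S,\ iX\otimes T]=iZ\otimes\{S,T\}, \tag{A1}$$

$$[\mathbb 1\otimes A,\ iZ\otimes S]=iZ\otimes[A,S], \tag{A2}$$

$$[iZ\otimes T,\ iZ\otimes S]=\mathbb 1\otimes[S,T]. \tag{A3}$$

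By Eq. (A1), $\mathcal J$ is closed under anticommutators, and hence under products of commuting elements.

*Single-qubit operators.* Suppose that $Z_k\in\mathcal J$. Equation (A2) with $A=iY_k$ gives $X_k\in\mathcal J$. If $k<n$, taking $A=iY_kX_{k+1}$ instead gives $X_kX_{k+1}\in\mathcal J$. The product of these two is $X_{k+1}$, and $A=iY_{k+1}$ turns it into $Z_{k+1}$. Thus $X_k,Z_k\in\mathcal J$ for all $k\ge2$.

*Symmetric matrices.* For every bit string $x=x_2\cdots x_n$, the space $\mathcal J$ now contains the commuting products

$$E_x=\prod_{k=2}^n\frac{\mathbb 1+(-1)^{x_k}Z_k}{2}=|x\rangle\langle x|,\qquad F=\prod_{k=2}^n(\mathbb 1+X_k).$$

All entries of $F$ equal one, so for $x\ne y$,

$$\{E_x,\{E_y,F\}\}=|x\rangle\langle y|+|y\rangle\langle x|\in\mathcal J.$$

Hence $\mathcal J$ contains every real symmetric matrix.

*Antisymmetric matrices.* We have

$$\big[E_x,\ |x\rangle\langle y|+|y\rangle\langle x|\big]=|x\rangle\langle y|-|y\rangle\langle x|,$$

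so Eq. (A3) gives $\mathbb 1\otimes A\in\mathfrak h$ for every real antisymmetric $A$. By Eq. (2), $\mathfrak h=\mathfrak{sp}(d/2)$.

*From the algebra to the group.* This step is standard [14], and we include it for completeness. The circuits form a subgroup $K\subseteq\mathbb{SP}(d/2)$. The span of the matrices $iVHV^\dagger$, with $V\in K$ and $H\in\mathcal G_0$, is invariant under conjugation by $K$. By differentiation it is invariant under commutators with $i\mathcal G_0$, so it equals $\mathfrak h=\mathfrak{sp}(d/2)$.

Choose a basis $B_1,\dots,B_D$ among these matrices. The map $\theta\mapsto e^{\theta_1B_1}\cdots e^{\theta_DB_D}$ takes values in $K$, and its differential at $0$ is invertible. By the inverse function theorem, $K$ is an open subgroup of the connected group $\mathbb{SP}(d/2)$. It is therefore the whole group. ∎

## Appendix B: Proof of Theorem 2

The statement to be proved is the following.

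**Theorem 2.** *For arbitrary states, $\mathscr C$ has mean zero and satisfies Eq. (7). If $m$ is fixed and $d\operatorname{Tr}_{\mathfrak g}[\rho_j^2]\to\infty$ for each $j$, then $\mathscr C$ converges to a GP with covariance $\Sigma$.*

*Proof.* Put $M=U^\dagger OU$. Then $M\in i\mathfrak{sp}(d/2)$, $M^2=\mathbb 1$ and $\operatorname{Tr}[M]=0$. For a fixed $Q\in i\mathfrak{sp}(d/2)$, define the real random variables

$$f=\operatorname{Tr}[QM],\qquad R=\operatorname{Tr}[QMQM].$$

The Cauchy–Schwarz inequality gives $|R|\le\operatorname{Tr}[Q^2]$.

*Integration by parts.* Let $\{H_k\}$ be a Hilbert–Schmidt orthonormal basis of $i\mathfrak{sp}(d/2)$, so that $\sum_k\operatorname{Tr}[H_kB]H_k=B_{\mathfrak g}$ for all $B$. In matrix entries, this says

$$\sum_k(H_k)_{pq}(H_k)_{rs}=\tfrac12(\delta_{ps}\delta_{qr}-\Omega_{pr}\Omega_{qs}).$$

Contracting with $B_{qr}$ gives $\sum_kH_kBH_k=\frac12(\operatorname{Tr}[B]\mathbb 1-B^\sharp)$. Using this for $B=\mathbb 1$ and $B=M$, we obtain

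$$\sum_k[H_k,[H_k,M]]=(d+1)M+M=(d+2)M. \tag{B1}$$

Let $\partial_k$ be the derivative at $\theta=0$ along $U\mapsto Ue^{i\theta H_k}$. Then $\partial_kM=i[M,H_k]$ and $\partial_kf=\operatorname{Tr}\big[i[Q,M]H_k\big]$. Equation (B1), and Parseval's identity for $i[Q,M]\in i\mathfrak{sp}(d/2)$, give respectively

$$\sum_k\partial_k^2f=-(d+2)f,\qquad\sum_k(\partial_kf)^2=-\operatorname{Tr}\big[[Q,M]^2\big]=2\operatorname{Tr}[Q^2]-2R.$$

By Haar invariance, $\sum_k\partial_k\big(g(f)\,\partial_kf\big)$ has mean zero for every smooth $g:\mathbb R\to\mathbb C$. That is,

$$(d+2)\,\mathbb E[f\,g(f)]=2\,\mathbb E\big[(\operatorname{Tr}[Q^2]-R)\,g'(f)\big]. \tag{B2}$$

The rest of the proof consists of choosing $g$. Since $\mathscr C_j=\operatorname{Tr}[(\rho_j)_{\mathfrak g}M]$, the choice $g=1$ shows that $\mathscr C$ has mean zero. The choice $g(x)=x^{2r-1}$ gives, by induction on $r$,

$$\mathbb E[f^{2r}]\le(2r-1)!!\left(\frac{4\operatorname{Tr}[Q^2]}{d+2}\right)^r. \tag{B3}$$

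*The error term.* The case $r=1$ implies that every matrix $B$ satisfies

$$\mathbb E\,|\operatorname{Tr}[BM]|^2\le\frac{4\operatorname{Tr}[B^\dagger B]}{d+2}.$$

For Hermitian $B$, take $Q=B_{\mathfrak g}$. In general, write $B=B_1+iB_2$ with $B_1,B_2$ Hermitian and add the two bounds. In particular, $\mathbb E\,|\langle u|M|v\rangle|^2\le4/(d+2)$ for all unit vectors $u,v$. Diagonalizing $Q=\sum_u\lambda_u|u\rangle\langle u|$, we find

$$\mathbb E|R|\le\sum_{u,v}|\lambda_u\lambda_v|\;\mathbb E\,|\langle u|M|v\rangle|^2\le\frac{4\|Q\|_1^2}{d+2}. \tag{B4}$$

*The characteristic function.* Let $\varphi(t)=\mathbb E[e^{itf}]$ and $s=\operatorname{Tr}[Q^2]/(d+2)$. With $g(x)=e^{itx}$, Eq. (B2) becomes

$$\varphi'(t)+2st\,\varphi(t)=\frac{2t}{d+2}\,\mathbb E[Re^{itf}].$$

Multiplying by $e^{s(t^2-1)}\le1$ and integrating over $[0,1]$ yields

$$|\varphi(1)-e^{-s}|\le\frac{\mathbb E|R|}{d+2}\le\frac{4\|Q\|_1^2}{d^2}.$$

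Moreover, $|e^{-s}-e^{-\operatorname{Tr}[Q^2]/d}|\le2\operatorname{Tr}[Q^2]/d^2\le2\|Q\|_1^2/d^2$. Now take $Q=\sum_ja_j(\rho_j)_{\mathfrak g}$. Then $f=a\cdot\mathscr C$, $\operatorname{Tr}[Q^2]/d=a^T\Sigma a/2$ and $\|Q\|_1\le\sum_j|a_j|$. This proves Eq. (7).

*The limit.* For fixed $b\in\mathbb R^m$, substituting $a_j=b_j/\sqrt{\Sigma_{jj}}$ in Eq. (7) gives

$$\left|\mathbb E[e^{ib\cdot W}]-e^{-b^T\Gamma b/2}\right|\le\frac{3\big(\sum_j|b_j|\big)^2}{d\,\min_j\operatorname{Tr}_{\mathfrak g}[\rho_j^2]}\longrightarrow0.$$

Correlation matrices form a compact set, so every subsequence has a further subsequence along which $\Gamma$ converges. Along it, Lévy's continuity theorem shows that $W$ and $G$ have the same limit in distribution. This proves Eq. (6) for bounded continuous $\psi$.

Finally, Eq. (B3) gives $\mathbb E[W_j^{2r}]\le2^r(2r-1)!!$ for all $r$ and $d$, and the same bound holds for $G_j$. Every polynomial in $W$ or $G$ is therefore uniformly integrable, so Eq. (6) holds for polynomials as well. ∎
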